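\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,paralist}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{| #1 |}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Threshold for the Convergence Time\\ of the Non-Linear Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Physarum dynamics is an analog algorithm for shortest paths and weighted basis pursuit, derived from the way a slime mold adapts its tubes. In its non-linear form
\[ \dot{x}_e = x_e \left( g\left(\frac{\abs{q_e}}{x_e}\right) - 1\right), \]
the capacities $x$ react to the electrical flow $q$ through an increasing response function $g$ with $g(1)=1$. We determine which response functions make this algorithm efficient.

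Assume $g'(1)>0$, and let $\rho(g)\in[1,\infty]$ be the point at which the convex envelope of $g$ reaches the value one. Every approximation ratio above $\rho(g)$ is attained in polynomial time on all basis pursuit instances. Every ratio below $\rho(g)$ requires time $2^{\Omega(m)}$ on some instances with $m$ variables and $O(m)$-bit data. For the saturating responses of the biological literature, every constant ratio requires time $2^{\Omega(m)}$ already for shortest paths in planar graphs with edge lengths $O(m)$. In contrast, the limit of the dynamics is optimal for all response functions and all instances.
\end{abstract}

\section{Introduction}

The slime mold \emph{Physarum polycephalum} moves nutrients through a network of tubes and rebuilds this network according to the flow it carries. In a maze with two food sources, it ends up on a shortest path between them~\cite{NYT}. The differential equations proposed for this process~\cite{TKN,BonRevised} can be read as an analog algorithm. They contain a response function, which says how strongly a tube reacts to its load, and several shapes have been suggested for it. This paper is about how the running time of the algorithm depends on that shape. Section~\ref{sec:background} has more on the model and on earlier work.

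An instance of the \emph{weighted basis pursuit problem} consists of a matrix $A\in\R^{n\times m}$ of rank $n$, a non-zero vector $b\in\R^n$, and costs $c\in\R^m_{>0}$. The task is to
\begin{equation}\label{LP}
\text{minimize } c^Tx \text{ subject to } Af=b \text{ and } \abs{f}\le x .
\end{equation}
We write $\opt$ for the optimal value, put $\cost(f)=c^T\abs{f}$, and call the columns of $A$ edges. The shortest path problem is the case in which $Af=b$ describes the unit flows between two nodes of a graph. For capacities $x>0$, let $q$ be the solution of $Af=b$ that minimizes the energy $\sum_e (c_e/x_e)f_e^2$, and let $E$ be its energy. The \emph{non-linear Physarum dynamics} of Bonifaci~\cite{BonRevised} is
\begin{equation}\label{dyn}
\dot{x}_e = x_e\left(g_e\left(\frac{\abs{q_e}}{x_e}\right)-1\right)\quad\text{for all } e\in[m],\qquad x(0)>0 .
\end{equation}
Here each $g_e:\R_{\ge0}\to\R_{\ge0}$ is a \emph{response function}: it is continuous and strictly increasing, and $g_e(1)=1$. A response function is \emph{regular} if it has a positive derivative at $1$. When we speak of the response $g$, all edges use $g_e=g$. The choice $g(y)=y$ gives the classical dynamics $\dot x=\abs{q}-x$. The two standard families, both regular, are
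\[ g(y)=y^\mu \quad\text{(power law)}\qquad\text{and}\qquad g(y)=\frac{(1+a)y^\mu}{1+ay^\mu}\quad\text{(saturating)},\qquad \mu,a>0 . \]
Solutions of \eqref{dyn} exist on $[0,\infty)$, and all our statements apply to every solution. Karrenbauer, Kolev, and Mehlhorn proved the following.

\begin{theorem}[\cite{KKM}]\label{thm:KKM}
Assume that distinct basic feasible solutions of $Af=b$ have distinct costs, that the $g_e$ are differentiable, and that for some $\alpha>0$
\begin{equation}\label{tangent}
g_e(y)\ge 1+\alpha(y-1)\quad\text{for all $e$ and all $y\ge0$.}
\end{equation}
Then $x(t)$ and $\abs{q(t)}$ converge to the optimal solution of \eqref{LP}.
\end{theorem}

They asked whether \eqref{tangent} can be relaxed. The question matters because \eqref{tangent} excludes every saturating response, and these are regarded as the more realistic ones~\cite{BonRevised}. We show that \eqref{tangent}, while not needed for convergence, is exactly the condition for \emph{efficient} convergence. Its failure is measured by
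\begin{equation}\label{rho}
\rho(g)=\inf\left\{\rho \,:\, \text{there is $\alpha>0$ with } g(y)\ge 1+\alpha(y-\rho) \text{ for all } y\ge0\right\}\in[1,\infty],
\end{equation}
where $\inf\emptyset=\infty$. Geometrically, $\rho(g)$ is the point at which the convex envelope of $g$ reaches one. For example, $\rho(g)=1$ for convex $g$, $\rho(g)=2$ for $g(y)=(y+\sqrt y)/2$, and $\rho(g)=\infty$ for saturating responses and for power laws with $\mu<1$.

Our main result is proved in Section~\ref{sec:threshold}. Let
\[ L=E+c^Tx\qquad\text{and}\qquad \Lambda=\frac{L(0)}{\min\{\opt,\ \min_e c_ex_e(0)\}} . \]
For rational data, $\ln\Lambda$ is polynomially bounded in the encoding length of $A$, $b$, $c$, and $x(0)$.

\begin{theorem}\label{thm:threshold}
Let $g$ be a regular response function.
\begin{compactenum}[(a)]
\item If $\rho(g)<\infty$, there is a constant $C_g$ such that for every instance, every $x(0)>0$, and every $\epsilon\in(0,1]$,
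\[ \cost(q(t))\le(1+\epsilon)\,\rho(g)\,\opt\quad\text{for all}\quad t\ge \frac{C_g}{\epsilon}\ln\frac{\Lambda}{\epsilon}. \]
\item Let $1\le r<\rho(g)$. For every sufficiently large $m$, there is an instance with $m$ edges, whose data are integers of $O(m)$ bits each, such that the dynamics started at $x(0)=(1,\ldots,1)$ satisfies
\[ \cost(q(t))>r\cdot\opt\quad\text{for all}\quad t\le 2^{\Omega(m)} . \]
The implied constants depend only on $g$ and $r$.
\item The dynamics attains every fixed ratio above one, on all instances, in time polynomial in the encoding length if and only if $g$ satisfies \eqref{tangent}.
\end{compactenum}
\end{theorem}

The instances in part (b) are not graphs. In Section~\ref{sec:planar}, we show that for the standard families the slowdown already occurs in the setting of the maze experiment, and without large numbers.

\begin{theorem}\label{thm:planar}
For all integers $R,N\ge2$, there is a shortest path instance on a simple planar graph with $3N+1$ edges and integer lengths at most $R^2N$, together with initial capacities in $[(192R^4N^3)^{-1},1]$, with the following property. For every response function $g$,
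\[ \cost(q(t))>\frac R6\,\opt\quad\text{for all}\quad t\le\frac{1}{g(3RN)}\left(1+\frac{\Delta}{g(3RN)}\right)^{N-1}, \]
where $\Delta>0$ depends only on $g$ and $R$.
\end{theorem}

For fixed $R$, this time is $2^{\Omega(N)}$ for every bounded $g$, and $2^{\Omega(N^{1-\mu})}$ for $g(y)=y^\mu$ with $\mu<1$. On the same instances, every power law with $\mu\ge1$ attains any fixed ratio above one in time $O(\log N)$, by Theorem~\ref{thm:threshold}(a). This decides, for each member of the two standard families, whether it approximates shortest paths efficiently.

Finally, we show in Section~\ref{sec:limit} that the slow dynamics are still correct in the limit.

\begin{theorem}\label{thm:limit}
Let the $g_e$ be arbitrary response functions. For every instance and every $x(0)>0$:
\begin{compactenum}[(a)]
\item The node potentials $p(t)$ converge to an optimal solution of $\max\{b^Tp:\abs{A^Tp}\le c\}$, the dual of \eqref{LP}.
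\item Every limit point of $(q(t),x(t))$ is an optimal solution of \eqref{LP}. If the optimal solution is unique, $(q(t),x(t))$ converges to it.
\end{compactenum}
\end{theorem}

The lower bounds, and with them the threshold, are the main contribution. Theorem~\ref{thm:threshold}(a) is obtained by combining two known tools, the Lyapunov function $L$ of~\cite{FDCP,FCP,KKM} and the logarithmic barrier used in~\cite{BBKKM,BonTime,KKM}. Theorem~\ref{thm:limit}(b) was conjectured for networks in~\cite{BonRevised} and is stated for non-degenerate instances in~\cite{Multi}; Subsection~\ref{sec:bgconv} explains what our proof adds. Section~\ref{sec:open} lists open problems.

\section{Background}\label{sec:background}

\subsection{Response Functions}

Tero, Kobayashi, and Nakagaki~\cite{TKN} modeled the experiment of~\cite{NYT} by $\dot x_e=g(\abs{q_e})-x_e$, with $g$ a power law or a saturating function. Within these families, only $g(y)=y$ is guaranteed to select the shortest path. Bonifaci~\cite{BonRevised} proposed that a tube responds to the pressure gradient $\abs{q_e}/x_e$ instead, which leads to \eqref{dyn}. He showed that on parallel edges the shortest edge is then selected whatever the shape of the response. His simulations on two small networks agreed with this. They also showed slower convergence for small $\mu$ and for strong saturation.

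\subsection{Convergence}\label{sec:bgconv}

For $g(y)=y$, convergence to the optimum was proved in~\cite{BMV} for shortest paths and in~\cite{BBKKM,FCP} for basis pursuit. Convergence of the potentials was studied in~\cite{IJNT} for the directed linear dynamics on graphs.

The multi-commodity paper~\cite[Theorem 2]{Multi} states convergence to the optimum for increasing differentiable $g_e$ without condition \eqref{tangent}, provided that there are finitely many fixed points and their values of $L$ are distinct. As we read it, the proof passes from the convergence of the capacities to the convergence of the potentials. This step is immediate if the support of the limit has rank $n$. It needs an argument otherwise: if the limit is a path that misses a node, then the limit does not determine the potential of that node. Theorem~\ref{thm:limit}(a) supplies the argument for one commodity, and it needs no non-degeneracy assumption.

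\subsection{Convergence Time}

The upper bounds closest to Theorem~\ref{thm:threshold}(a) are due to Bonifaci. They are linear in $1/\epsilon$ and concern the directed linear dynamics with a feasible start~\cite{BonTime} and the response $g(y)=y^2$, for which \eqref{dyn} is a mirror descent~\cite{BonLaplace}. Two parallel edges of almost equal length show that high accuracy can take long. We know of no earlier superpolynomial lower bound for \eqref{dyn} at a constant approximation ratio.

\subsection{Related Ideas}

Hofbauer and Weibull~\cite{HW} showed that monotone selection dynamics in games eliminate strictly dominated strategies if growth rates are convex in the payoffs, and that they may fail to do so otherwise. The reason is that, without convexity, a fluctuating payoff with a favorable mean can produce an unfavorable mean growth rate. Theorem~\ref{thm:threshold}(b) uses the same effect. In \eqref{dyn} all fluctuations die out by Theorem~\ref{thm:limit}, so the task is to sustain them for an exponentially long time. The proof of Theorem~\ref{thm:limit} uses layered least squares, as in~\cite{VY}, and ends with an argument modeled on the Butler--McGehee lemma, see~\cite{FW}. We prove everything we need from these sources.

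\section{The Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

\subsection{Preliminaries}\label{sec:prelim}

Let $A_e$ be the column of edge $e$. Throughout the paper, we use
\[ h_e=g_e-1,\qquad w_e=c_ex_e,\qquad a_e=A_e/c_e,\qquad S=\sum_e w_e , \]
and we call $w_e$ the \emph{weight} of $e$. The minimum energy solution is $q_e=x_ev_e$, where $v_e=a_e^Tp$ and the \emph{potential} $p\in\R^n$ is the unique solution of
\begin{equation}\label{normal}
\sum_e w_e\,(a_e^Tp)\,a_e=b .
\end{equation}
Hence $E=b^Tp=\sum_e w_ev_e^2$, and \eqref{dyn} becomes $\dot w_e=w_eh_e(\abs{v_e})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\opt\le\cost(q)=\sum_e w_e\abs{v_e}\le\sqrt{SE}\le L/2 .
\end{equation}
The evolution of the weights, $\cost(q)$, and $\opt$ depend only on the $a_e$, $b$, and $w(0)$. An instance with unit costs, columns $a_e$, and initial weights $w(0)$ is therefore equivalent to the instance with $c_e=w_e(0)$, $A_e=c_ea_e$, and $x(0)=(1,\ldots,1)$. Multiplying $A$, $b$, and $c$ by a common positive factor changes neither $x(t)$ nor $\cost(q)/\opt$.

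\subsection{The Lyapunov Function and Existence}

Differentiating $E=b^T(\sum_e w_ea_ea_e^T)^{-1}b$ gives $\partial E/\partial w_e=-v_e^2$. Thus, as in~\cite{KKM},
\begin{equation}\label{Ldot}
-\dot L=\sum_e w_e\,(v_e^2-1)\,h_e(\abs{v_e}),
\end{equation}
and every term of this sum is non-negative. In particular, $E\le L(0)$ and $S\le L(0)$ at all times. Since $h_e\ge-1$, we also have $w_e(t)\ge w_e(0)e^{-t}$. The right-hand side of \eqref{dyn} is continuous on the open positive orthant. So solutions exist by Peano's theorem, and by the two bounds each of them extends to $[0,\infty)$.

\subsection{The Threshold}

In the rest of this section, all edges have the regular response $g$, and $h=g-1$.

\begin{lemma}\label{lem:rho}
\begin{compactenum}[(i)]
\item If $\rho(g)<\infty$, the infimum in \eqref{rho} is attained. In particular, $\rho(g)=1$ if and only if $g$ satisfies \eqref{tangent}.
\item If $1\le r<\rho(g)$, there are rational numbers $y_1,\ldots,y_J\ge0$ with $\frac1J\sum_jy_j>r$ and $\sum_jh(y_j)<0$.
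\end{compactenum}
\end{lemma}
\begin{proof}
(i) Take admissible pairs $(\alpha_k,\rho_k)$ with $\rho_k\downarrow\rho(g)$. Setting $y=0$ and $y=\rho_1+1$ gives $0<(1-g(0))/\rho_1\le\alpha_k\le g(\rho_1+1)$. So a subsequence of the $\alpha_k$ has a positive limit, and this limit is admissible for $\rho(g)$.

(ii) Fix $r'$ with $r<r'<\rho(g)$ and let $\alpha=\sup_{0\le y<1}h(y)/(y-r')$, a positive finite number. Then $h(y)\ge\alpha(y-r')$ for all $y\le r'$. Since $r'<\rho(g)$, this inequality fails at some $y_+>r'$. By the choice of $\alpha$, there is $y_-<1$ with
\[ \frac{h(y_+)}{y_+-r'}<\frac{h(y_-)}{y_--r'} . \]
Choose $\theta\in(0,1)$ with $\theta y_++(1-\theta)y_-=r'$. Then $\theta h(y_+)+(1-\theta)h(y_-)<0$. Replace $y_+$, $y_-$, and $\theta$ by nearby rationals, and list $y_+$ and $y_-$ in the proportion $\theta:(1-\theta)$.
\end{proof}

By (i), part (c) of Theorem~\ref{thm:threshold} follows from parts (a) and (b).

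\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $\rho=\rho(g)$ and choose $\alpha>0$ with $h(y)\ge\alpha(y-\rho)$ for all $y$. By regularity, there is $\beta>0$ with $-h(y)\ge\beta(1-y^2)$ on $[0,1]$. Put $P=\rho\cdot\opt$ and $\Gamma=L/2-P$. Suppose that $\Gamma(T)>\epsilon P$, so that $\Gamma>\epsilon P$ on all of $[0,T]$. By \eqref{CS}, it suffices to bound $T$.

Let $f^*$ be optimal and let $W=\sum_e (c_e\abs{f^*_e}/\opt)\ln w_e$. Since $\sum_ec_ef^*_ev_e=b^Tp=E$, we have
\[ \dot W\ge\alpha\sum_e\frac{c_e\abs{f_e^*}}{\opt}\,(\abs{v_e}-\rho)\ge\alpha\rho\,\frac{E-P}{P}. \]
Also $W(T)-W(0)\le\ln\Lambda$ and $\rho\ge1$. Therefore
\begin{equation}\label{avgE}
\int_0^T\frac{E-P}{P}\,dt\le\frac{\ln\Lambda}{\alpha}.
\end{equation}
We claim that on $[0,T]$
\begin{equation}\label{pointwise}
\frac\epsilon2-\frac{E-P}{P}\le-\frac{12}{\beta}\,\frac{\dot\Gamma}{\Gamma}.
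\end{equation}
Let $d=(S-E)/2$, so that $E-P=\Gamma-d$. If $d\le\Gamma/2$, the left-hand side is negative and the claim holds. Let $d>\Gamma/2$. By \eqref{Ldot} and the Cauchy--Schwarz inequality,
\[ -2\dot\Gamma\ge\beta\sum_{e:\,\abs{v_e}<1}w_e(1-v_e^2)^2\ge\frac{\beta(S-E)^2}{S}\ge\frac{4\beta d^2}{L}. \]
As $\Gamma<2d$ and $L=2\Gamma+2P\le6\max\{d,P\}$, this gives $-\dot\Gamma/\Gamma\ge\beta d/L\ge(\beta/6)\min\{1,d/P\}$. The left-hand side of \eqref{pointwise} is at most $2$ because $E\ge0$, and at most $d/P$ because $\Gamma>\epsilon P$. This proves the claim.

We integrate \eqref{pointwise} and use \eqref{avgE} and $\Gamma(0)/\Gamma(T)\le\Lambda/\epsilon$. The result is $\epsilon T/2\le(1/\alpha+12/\beta)\ln(\Lambda/\epsilon)$. So $C_g=2/\alpha+24/\beta$ works.
\end{proof}

\subsection{Clocks}

Consider two parallel edges of almost equal length, where the shorter one starts with a small weight. The flow moves to the shorter edge at a late and predictable time, and the potential then drops slightly. We use this as a clock. The next lemma shows that the clock tolerates a small disturbance $\delta(t)$ of its demand. From now on, $\alpha=g'(1)$.

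\begin{lemma}\label{lem:clock}
For every $\epsilon\in(0,1)$ there is $\eta_0\in(0,1/4)$ such that the following holds for all sufficiently large $N$ and all $\eta\in(0,\eta_0]$. Suppose that on an interval $[0,t^*]$
\[ \dot u=u\,h(\abs p),\qquad \dot{u}'=u'\,h((1+\eta)\abs p),\qquad \left(u+(1+\eta)^2u'\right)p=1+\delta, \]
where $\delta$ is continuous, $\abs\delta\le\eta2^{-N}$, $u'(0)=2^{-N}$, and $u(0)=1-(1+\eta)^22^{-N}$. Let
\[ T=\frac{N\ln2}{\alpha\eta}\qquad\text{and}\qquad\sigma=\frac{1+\eta}{\eta}(1-p). \]
Then, on $[0,t^*]$, the value $\sigma(t)$ is within $N^{-2}$ of the interval $[0,1]$. It is within $N^{-2}$ of $0$ if $t\le(1-\epsilon)T$, and within $N^{-2}$ of $1$ if $t\ge(1+\epsilon)T$.
\end{lemma}
\begin{proof}
Let $G=u+(1+\eta)^2u'$, $\theta=1-u/G\in(0,1)$, and $s=(G-1)/\eta$. Then $s(0)=0$. With $\delta_1=\delta/\eta$ and $\delta_2=(1+\eta)\delta/\eta$, both at most $2^{1-N}$ in absolute value, we have
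\[ p-1=\frac{\eta}{G}(\delta_1-s)\qquad\text{and}\qquad(1+\eta)p-1=\frac\eta G(1+\delta_2-s). \]
Write $h(y)=\varphi(y)(y-1)$, where $\varphi$ is continuous and $\varphi(1)=\alpha$. Put $\varphi_1=\varphi(p)$ and $\varphi_2=\varphi((1+\eta)p)$. As long as $s\in[-1,2]$, the numbers $G$, $\varphi_1/\alpha$, and $\varphi_2/\alpha$ are as close to $1$ as we wish if $\eta_0$ is small. From $\dot G=(1-\theta)Gh(p)+\theta Gh((1+\eta)p)$ we obtain
\begin{equation}\label{relax}
\dot s=(1-\theta)\varphi_1(\delta_1-s)+\theta\varphi_2(1+\delta_2-s)=\psi\,(\bar s-s),
\end{equation}
where $\psi=(1-\theta)\varphi_1+\theta\varphi_2\ge\alpha/2$. Here $\bar s$ is a convex combination of $\delta_1$ and $1+\delta_2$, with coefficients at most $2(1-\theta)$ and $2\theta$, respectively. It follows that $s$ never leaves $[-2^{1-N},1+2^{1-N}]$. For small $\eta_0$ and large $N$, we therefore have
\[ \frac{d}{dt}\ln\frac{\theta}{1-\theta}=\frac\eta G\big(\varphi_2(1+\delta_2-s)+\varphi_1(s-\delta_1)\big)\in\left[\left(1-\tfrac\epsilon4\right)\alpha\eta,\ \left(1+\tfrac\epsilon4\right)\alpha\eta\right]. \]
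The initial value of $\ln(\theta/(1-\theta))$ is $-N\ln2+O(1)$. Let $\xi=2^{-\epsilon N/8}$. Then $\theta=O(\xi)$ for $t\le(1-\epsilon)T$, and $1-\theta=O(\xi)$ for $t\ge(1+\epsilon/2)T$.

In the first range $\bar s=O(\xi)$, and hence $s=O(\xi)$ by \eqref{relax}. In the second range $\bar s=1+O(\xi)$. For $t\ge(1+\epsilon)T$, equation \eqref{relax} then gives $\abs{s-1}=O(\xi+e^{-\alpha\epsilon T/4})=O(\xi)$. Finally,
\[ \sigma=\frac{(1+\eta)s}{1+\eta s}+O(2^{-N}). \]
The fraction is an increasing function of $s$ that fixes $0$ and $1$ and has a bounded derivative on $[-1,2]$. All implied constants are independent of $\eta$, and $\xi=o(N^{-2})$.
\end{proof}

\subsection{The Lower Bound}

We combine $N$ clocks, which switch at geometrically increasing times, with a constant number of \emph{hidden edges}. The hidden edges alone form a good solution. They read the clocks in such a way that the value $v_e$ of each of them cycles through $y_1,\ldots,y_J$. The mean of these numbers exceeds $r$, but the mean growth rate is negative. So the hidden edges stay negligible until the last clock switches.

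\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
\emph{Constants.} Take $y_1,\ldots,y_J$ from Lemma~\ref{lem:rho}(ii) and extend them periodically by $y_{j+J}=y_j$. Let $\bar y>r$ be their mean, and let $-4\kappa<0$ be the mean of the $h(y_j)$. Let $H\ge1$ bound $\abs h$ on $[0,1+\max_jy_j]$; note that $\kappa\le H$. Choose a rational $K>1$ so close to $1$ that
\begin{equation}\label{K}
H(K^J-1)\le\kappa\qquad\text{and}\qquad\sum_{i=0}^{J-1}K^ih(y_{j+i})\le-3\kappa\sum_{i=0}^{J-1}K^i\quad\text{for all } j.
\end{equation}
Choose $\epsilon>0$ with $\epsilon(K+1)/(K-1)\le\kappa/(2H)$, and a rational $\eta_0$ as in Lemma~\ref{lem:clock}. These constants depend only on $g$ and $r$. Let $N$ be large. For $1\le k\le N$, put
\[ \eta_k=\eta_0K^{-k}\qquad\text{and}\qquad T_k=\frac{N\ln2}{\alpha\eta_k}=K^{k-1}T_1 . \]
Observe that $T_1=\Theta(N)$ and $\sum_k\eta_k=O(1)$.

\emph{The instance.} The rows are numbered $0,\ldots,N$, and $\chi_0,\ldots,\chi_N$ are the unit vectors. All costs are one, and $b=\chi_0+\cdots+\chi_N$. The edges are the following.
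\begin{compactitem}
\item One edge with column $\chi_0$ and initial weight $1$.
\item For $1\le k\le N$, two edges with columns $\chi_k$ and $(1+\eta_k)\chi_k$. Their initial weights are $1-(1+\eta_k)^22^{-N}$ and $2^{-N}$, respectively.
\item For $1\le j\le J$, a hidden edge with column
\[ a_j=\frac{y_j}{N+1}\,b+\sum_{k=1}^N(y_{j+k}-y_{j+k-1})\,\frac{1+\eta_k}{\eta_k}\,(\chi_0-\chi_k) \]
and initial weight $2^{-MN}$. The integer constant $M$ is fixed below.
\end{compactitem}
By periodicity, $\sum_ja_j=J\bar y\,b/(N+1)$. A flow of $(N+1)/(J\bar y)$ on each hidden edge is thus feasible, and
\begin{equation}\label{optsmall}
\opt\le(N+1)/\bar y .
\end{equation}

\emph{Light hidden edges do not disturb the clocks.} Without the hidden edges, the initial energy would be $N+1$, and adding edges can only lower it. Hence $E\le L(0)\le3N$ at all times, and the flow on hidden edge $j$ satisfies $\abs{q_j}=w_j\abs{v_j}\le\sqrt{3Nw_j}$. In row $k$ of \eqref{normal}, move the hidden edges to the right-hand side. This side becomes $1+\delta_k$ with $\delta_k=-\sum_jq_j(a_j)_k$. The entries of $a_j$ are $O(K^N)$. So there is a constant $M_0$, independent of $M$, such that
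\begin{equation}\label{light}
w_j\le2^{-M_0N}\quad\text{for all hidden edges } j
\end{equation}
implies $\abs{\delta_k}\le\eta_N2^{-N}$ for all $k$. Since $T_1=O(N)$, we can fix $M$ with $2^{-MN}e^{2HT_1}\le\frac12\,2^{-M_0N}$. Let $t^*\le T_N$ be maximal such that \eqref{light} holds on $[0,t^*]$. We work on this interval and show that $t^*=T_N$.

Lemma~\ref{lem:clock} applies to each row $k\ge1$ and describes $\sigma_k=(1+\eta_k)(1-p_k)/\eta_k$. The weight $u$ of the edge $\chi_0$ satisfies $up_0=1+\delta_0$, so $\dot u$ has the sign of $1+\delta_0-u$. Hence $\abs{u-1}\le\eta_N2^{-N}$ and $\abs{p_0-1}\le3\eta_N2^{-N}$. Moreover $p_k=1+O(\eta_k)$ for $k\ge1$, and so $b^Tp=N+O(1)$. Altogether,
\begin{equation}\label{read}
v_j=a_j^Tp=y_j+\sum_{k=1}^N(y_{j+k}-y_{j+k-1})\,\sigma_k+O(1/N).
\end{equation}

\emph{The clocks keep the hidden edges light.} Call $[(1-\epsilon)T_k,(1+\epsilon)T_k]$ the $k$-th window. By the choice of $\epsilon$, the windows are disjoint and cover at most a fraction $\kappa/(2H)$ of each interval $[T_k,T_{k+1}]$. On the rest of this interval, the sum in \eqref{read} telescopes, and $v_j=y_{j+k}+O(1/N)$. Before the first window, $v_j=y_j+O(1/N)$. In the $k$-th window, $v_j$ is within $O(1/N)$ of the segment between $y_{j+k-1}$ and $y_{j+k}$.

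For large $N$, the growth rate $h(\abs{v_j})$ is therefore always at most $H$, and its mean over $[T_k,T_{k+1}]\subseteq[0,t^*]$ is at most $h(y_{j+k})+2\kappa$. By \eqref{K}, its mean over $[T_k,T_{k+J}]\subseteq[0,t^*]$ is at most $-\kappa$. For $t\in[T_1,t^*]$, let $k$ be the largest index with $k\equiv1\pmod J$ and $T_k\le t$. Then $t<K^JT_k$, and \eqref{K} yields
\[ \ln\frac{w_j(t)}{w_j(0)}\le HT_1-\kappa(T_k-T_1)+H(K^J-1)T_k\le2HT_1 . \]
The same bound holds for $t\le T_1$. Thus $w_j(t^*)\le\frac12\,2^{-M_0N}$, and the maximality of $t^*$ forces $t^*=T_N$.

\emph{Conclusion.} For $t\le T_N$, the flow on the two edges of clock $k$ costs at least $(1+\delta_k)/(1+\eta_k)$. So $\cost(q(t))\ge N-O(1)$. By \eqref{optsmall} and $\bar y>r$, this exceeds $r\cdot\opt$ for large $N$.

The instance has $m=2N+1+J$ edges, and $T_N=2^{\Omega(m)}$. For the other parity of $m$, split the edge $\chi_0$ into two copies of half the weight. All data are rationals of magnitude $2^{O(N)}$ with a common denominator $2^{O(N)}$. The two rescalings of Subsection~\ref{sec:prelim} turn them into $O(m)$-bit integers with $x(0)=(1,\ldots,1)$.
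\end{proof}

\section{The Proof of Theorem~\ref{thm:planar}}\label{sec:planar}

In our graph, the shortest path contains a chain of short edges. Long edges hold the nodes of the chain at almost the same potential, so the chain edges feel almost no pressure gradient and decay. The chain can only be rebuilt from one end, one edge after the other. If the growth rate is bounded, an edge that has decayed for time $t$ needs time $\Omega(t)$ to recover, and meanwhile all later edges continue to decay.

\subsection{The Graph}

The nodes are the source $s_0$, the sink $s_1$, and $0,1,\ldots,N$. Let
\[ D=RN,\qquad\delta=\frac1{8RD},\qquad\nu=\frac{\delta}{8D}. \]
The edges are given in the following table. The edges in its last four lines are called \emph{spokes}.
\[
\begin{array}{l|c|c}
\text{edge}&\text{length}&\text{initial capacity}\\\hline
\text{chain edges } e_0=\{s_0,0\} \text{ and } e_k=\{k-1,k\},\ 1\le k\le N&1&\nu/(3D)\\
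\{s_0,k\},\ 1\le k<N&(R-1)D&1/D\\
\{k,s_1\},\ 1\le k<N&D&1/D\\
\{s_0,N\}&(R-1)N&1\\
\{N,s_1\}&N&1
\end{array}
\]
To see that the graph is planar, draw $0,\ldots,N$ on a line, with $s_0$ above and $s_1$ below. The chain followed by $\{N,s_1\}$ shows that $\opt\le2N+1<3N$. Every source-sink path that avoids $e_N$ has length at least $D$.

The unit flow along $s_0,N,s_1$ shows that $E(0)\le D$, and the table gives $S(0)\le2D$. Hence $E\le3D$ and $S\le3D$ at all times. We ground the sink. Then the source has potential $E$, and all potentials $p_k$ lie in $[0,E]$.

\subsection{Thin Edges}

We compare capacities with the reference value
\[ Z(t)=\frac1D\exp\int_0^th\left(\frac{3E(\tau)}{4RD}\right)d\tau . \]
A chain edge $e$ is \emph{thin} if $x_e\le\nu Z$.

\begin{lemma}\label{lem:pin}
Let $1\le k\le N$, and suppose that the chain edges at node $k$ are thin on $[0,t^*]$. Then, on this interval, $\abs{p_k/E-1/R}\le2\delta$ and the capacity of $\{k,s_1\}$ is at least $Z$.
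\end{lemma}
\begin{proof}
Let $x'$ and $x''$ be the capacities of $\{s_0,k\}$ and $\{k,s_1\}$. Their lengths are $(R-1)\ell$ and $\ell$, with $\ell\le D$. Initially $x'=x''\ge Z$. Consider the maximal initial part of $[0,t^*]$ on which $x''\ge Z/2$. Let
\[ \pi=\frac{x'}{x'+(R-1)x''}, \]
the value that $p_k/E$ would have without the chain edges. By flow conservation at $k$, the true value of $p_k/E$ is a weighted mean of $\pi$ and at most two numbers in $[0,1]$. The weight of $\pi$ is the total conductance of the two spokes, which is at least $Z/(2D)$. The other weights are at most $\nu Z$ each. Hence $\abs{p_k/E-\pi}\le4\nu D=\delta/2$.

If $\pi=1/R+\delta$, then $p_k>E/R$, and so $p_k/\ell>(E-p_k)/((R-1)\ell)$. Since $g$ is strictly increasing, $x'/x''$ and $\pi$ then have negative derivatives. In the same way, $\dot\pi>0$ if $\pi=1/R-\delta$. As $\pi(0)=1/R$, we conclude that $\abs{\pi-1/R}\le\delta$, and thus $\abs{p_k/E-1/R}\le2\delta$.

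In particular, $p_k/\ell\ge3E/(4RD)$. So $x''/Z$ does not decrease, and $x''\ge Z$. The condition $x''\ge Z/2$ therefore never becomes tight, and it holds on all of $[0,t^*]$.
\end{proof}

For $1\le k\le N$, let $\tau_k$ be the supremum of the times $t$ such that $e_k,\ldots,e_N$ are thin on $[0,t]$. Clearly $\tau_1\le\cdots\le\tau_N$.

\begin{lemma}\label{lem:cost}
For $t\le\tau_N$, we have $\cost(q)\ge D/2$ and $E\ge D/12$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pin}, $Z$ is at most the capacity of $\{N,s_1\}$, which is at most $S/N\le3R$. The flow on $e_N$ is thus at most $\nu ZE\le9\nu RD\le1/2$ in absolute value. An electrical flow is acyclic and decomposes into source-sink paths. At least half of it uses paths that avoid $e_N$, so $\cost(q)\ge D/2$. By \eqref{CS}, $E\ge\cost(q)^2/S\ge D/12$.
\end{proof}

\subsection{The Time Bound}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
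Let
\[ \Delta=\min_{1/12\le y\le3}\left(g\left(\frac{3y}{4R}\right)-g\left(\frac{y}{2R}\right)\right)>0 . \]
For a chain edge $e$, the quantity $\ln(x_e/(\nu Z))$ starts at $-\ln3<-1$, and $e$ is thin as long as it is non-positive. Its derivative is
\[ g(\abs{v_e})-g\left(\frac{3E}{4RD}\right). \]
Since $\abs{v_e}\le E\le3D$, the derivative never exceeds $g(3D)$. Hence $\tau_1\ge1/g(3D)$.

Let $1\le k<N$. On $[0,\tau_k]$, Lemma~\ref{lem:pin} applies to the nodes $k,\ldots,N$. So each of $e_{k+1},\ldots,e_N$ has $\abs{v_e}\le4\delta E=E/(2RD)$. By Lemma~\ref{lem:cost}, $E/D\in[1/12,3]$ on this interval, and the derivative above is at most $-\Delta$ for these edges. They therefore remain thin for an additional time $\Delta\tau_k/g(3D)$, that is,
\[ \tau_{k+1}\ge\left(1+\frac{\Delta}{g(3D)}\right)\tau_k . \]
Thus $\tau_N$ is at least the time stated in the theorem. Until then, $\cost(q)\ge RN/2>(R/6)\,\opt$.
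\end{proof}

In the experiment, the maze is initially covered uniformly. Parallel edges of equal length evolve like one edge with their total capacity. So we may replace each spoke by parallel copies of capacity $\nu/(3D)$. For fixed $R$, this gives a planar multigraph with $m=\Theta(N^3)$ edges and equal initial capacities, on which every bounded response needs time $2^{\Omega(m^{1/3})}$.

\section{The Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

The response functions may now depend on the edge and need not be regular. The potentials depend on the ratios between weights that tend to zero, and $L$ does not see these ratios. We therefore add them to the state space and find a Lyapunov function for each order of magnitude.

\subsection{Layers}

Add a dummy element $0$ with $w_0=1$ and $a_0=0$. Let $z(t)$ be the array of all ratios $z_{ef}=w_e/w_f$ with $0\le e,f\le m$. We regard the ratios as points of $[0,\infty]$, with the metric obtained from the map $y\mapsto y/(1+y)$. Let $X$ be the closure of $\{z(t):t\ge0\}$. This set is compact.

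For $z\in X$, two elements $e$ and $f$ are in the same \emph{layer} if $0<z_{ef}<\infty$. We number the layers $B_1,\ldots,B_\ell$ so that $z_{ef}=\infty$ whenever $e$ is in an earlier layer than $f$. The weights are bounded, so $0\in B_1$. Choose a reference element $f_i\in B_i$, with $f_1=0$, and put $u_e=z_{ef_i}$ for $e\in B_i$. Let
\[ U_i=\{d\in\R^n: a_e^Td=0\text{ for all }e\in B_1\cup\cdots\cup B_i\}. \]
Then $U_0=\R^n$ and $U_\ell=\{0\}$.

\begin{lemma}\label{lem:layers}
The potential extends to a continuous function $p$ on $X$. For $z\in X$, the vector $b$ is orthogonal to $U_1$, and $p(z)$ satisfies, for $1\le i\le\ell$,
\begin{equation}\label{layered}
\sum_{e\in B_i}u_e\,(a_e^Tp)(a_e^Td)=b^Td\qquad\text{for all }d\in U_{i-1}.
\end{equation}
The equations with $i\le j$ determine $p$ modulo $U_j$.
\end{lemma}
\begin{proof}
Let $d$ solve the homogeneous version of the equations with $i\le j$. If $d\in U_{i-1}$, testing the $i$-th equation with $d$ itself shows that $d\in U_i$. By induction $d\in U_j$, which is the last claim. In particular, the full system has at most one solution.

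Let $z(t_k)\to z$. For $d\in U_1$, equation \eqref{normal} gives $(b^Td)^2\le E\sum_ew_e(a_e^Td)^2$. The right-hand side tends to zero along $t_k$, so $b^Td=0$. Now multiply \eqref{normal} by $d\in U_{i-1}$ and divide by $w_{f_i}$. Since $w_{f_1}=1$, and $b^Td=0$ if $i\ge2$, we obtain
\[ \sum_{e\in B_i\cup\cdots\cup B_\ell}\frac{w_e}{w_{f_i}}\,(a_e^Tp)(a_e^Td)=b^Td . \]
Along $t_k$, the coefficients converge to those of \eqref{layered}. If $p(t_k)$ were unbounded, normalizing a subsequence would produce a non-zero solution of the homogeneous system. So $p(t_k)$ is bounded, and all its limit points solve \eqref{layered}. It therefore converges, and the limit depends only on $z$. This defines the continuous extension.
\end{proof}

The \emph{rates} $\gamma_e=h_e(\abs{v_e})$ and $\gamma_0=0$ are thus continuous and bounded on $X$. Let $\Omega\subseteq X$ be the set of limit points of $z(t)$ as $t\to\infty$. The right-hand side of \eqref{Ldot} is continuous on $X$. Along the trajectory it is integrable and, since $z(t)$ is Lipschitz, uniformly continuous. So it tends to zero. It follows that at every point of $\Omega$, all rates in $B_1$ are zero.

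An \emph{orbit} is a continuous curve $\zeta:\R\to\Omega$ with
\[ \zeta_{ef}(t)=\zeta_{ef}(s)\exp\int_s^t(\gamma_e-\gamma_f)(\zeta(\tau))\,d\tau\qquad\text{for all } e,f,s,t. \]
The layers do not change along an orbit. Orbits and the trajectory are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, every sequence of shifts $\zeta(t_k+\cdot)$ of an orbit has a subsequence that converges locally uniformly to an orbit. The same holds for the shifts $z(t_k+\cdot)$ with $t_k\to\infty$.

\subsection{Fixed Points}

A point of $\Omega$ is a \emph{rest point} if the rates within each of its layers are equal. The rest points form a compact set $F$. The \emph{signature} $\sig(z)\in\R^{m+1}$ of a rest point lists the rates of all elements, first those in $B_1$, then those in $B_2$, and so on.

\begin{lemma}\label{lem:finite}
The map $z\mapsto(\sig(z),p(z))$ is continuous on $F$ and takes finitely many values.
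\end{lemma}
\begin{proof}
For finiteness, it suffices to show that two rest points with the same ordered layers have the same potential. Let $p$ and $p'$ be their potentials, and assume inductively that $d=p-p'\in U_{i-1}$. After exchanging the two points if necessary, we have $b^Td\le0$ and $\abs{v'_e}\le\abs{v_e}$ for all $e\in B_i$. Indeed, for $i=1$ we have $\abs{v'_e}=\abs{v_e}$ on $B_1$ and only need to arrange the sign. For $i\ge2$ we have $b^Td=0$, and we let $p$ belong to the point with the larger common rate on $B_i$. Now \eqref{layered} gives
\[ 0\ge b^Td=\sum_{e\in B_i}u_ev_e(v_e-v_e')\ge\frac12\sum_{e\in B_i}u_e(v_e-v'_e)^2 . \]
So $d\in U_i$, and in the end $d=0$.

For continuity, let $z_k\to z$ in $F$. Every subsequence has a further subsequence along which one ordering of the elements is compatible with the layers of all $z_k$. This ordering is also compatible with the layers of $z$, and the rates are continuous.
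\end{proof}

\subsection{A Lyapunov Function for Each Layer}

A layer of an orbit is \emph{still} if its rates are equal to each other at all times. If $B_1,\ldots,B_j$ are still, the $u_e$ in these layers are constant. By Lemma~\ref{lem:layers}, $p$ is then constant modulo $U_j$, and the rates in these layers are constant as well.

\begin{lemma}\label{lem:level}
Let $B_i$ be the first layer of an orbit $\zeta$ that is not still. There are numbers $\gamma^-<\gamma^+$ with the following property. If $t_k\to\pm\infty$ and $\zeta(t_k+\cdot)\to\zeta'$, then the first $i$ layers of $\zeta'$ are still. The first $i-1$ of them are $B_1,\ldots,B_{i-1}$, with the same rates as in $\zeta$, and the $i$-th has rate $\gamma^\pm$.
\end{lemma}
\begin{proof}
We have $i\ge2$. The $i$-th equation in \eqref{layered} is homogeneous, so we may rescale the $u_e$ with $e\in B_i$ by a common time-dependent factor such that $\dot u_e=\gamma_eu_e$. All sums below run over $B_i$. The equation says that $p$ minimizes $\sum u_e(a_e^Tp)^2$ over the affine space $p+U_{i-1}$, and this space does not depend on $t$. The minimum is a smooth function of $u>0$ with partial derivatives $v_e^2$. Hence
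\[ \frac d{dt}\sum u_ev_e^2=\sum u_e\gamma_ev_e^2 . \]
The map $y^2\mapsto h_e(y)$ is continuous and strictly increasing, and $v_e$ is bounded on $X$. So there is an increasing homeomorphism $\theta_e$ of $\R$ with $\theta_e(\gamma_e)=v_e^2$ on $X$. For every constant $\gamma$,
\begin{equation}\label{level}
\frac d{dt}\left(e^{-\gamma t}\sum u_e\big(v_e^2-\theta_e(\gamma)\big)\right)=e^{-\gamma t}\sum u_e\,(\gamma_e-\gamma)\big(\theta_e(\gamma_e)-\theta_e(\gamma)\big)\ge0,
\end{equation}
with equality only if $\gamma_e=\gamma$ for all $e\in B_i$. This derivation uses only that the earlier layers are still.

Let $\gamma(t)$ be the unique solution of
\begin{equation}\label{leveldef}
\sum u_e(t)\big(v_e(t)^2-\theta_e(\gamma)\big)=0 .
\end{equation}
It lies between the smallest and the largest rate in $B_i$, so it is bounded. Applying \eqref{level} with $\gamma=\gamma(s)$ shows that $\gamma(t)\ge\gamma(s)$ for $t\ge s$. If $\gamma(t)$ were constant, \eqref{level} would show that $B_i$ is still. So the limits $\gamma^\pm$ of $\gamma(t)$ at $\pm\infty$ exist, and $\gamma^-<\gamma^+$.

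Now consider $\zeta'$. All ratios that involve an element of $B_1,\ldots,B_{i-1}$ are constant along $\zeta$, and so are the rates of these elements. This proves the claim about the first $i-1$ layers. The $i$-th layer $B'$ of $\zeta'$ is a subset of $B_i$. The vector $(u_e(t_k+t))_{e\in B_i}$, normalized to sum one, converges to a vector that vanishes outside $B'$ and whose ratios on $B'$ are those of $\zeta'(t)$. Passing to the limit in \eqref{leveldef}, we see that the constant $\gamma^\pm$ solves the corresponding equation for $\zeta'$ and $B'$ at all times. By \eqref{level}, applied to $\zeta'$, all rates in $B'$ equal $\gamma^\pm$.
\end{proof}

\begin{corollary}\label{cor:lex}
Let $\zeta$ be an orbit that is not contained in $F$. Then $\zeta(t)$ has a limit point $z^-\in F$ as $t\to-\infty$ and a limit point $z^+\in F$ as $t\to+\infty$ such that $\sig(z^-)$ is lexicographically smaller than $\sig(z^+)$.
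\end{corollary}
\begin{proof}
Let $B_i$ be the first layer that is not still, and take an orbit $\zeta'$ as in Lemma~\ref{lem:level} with $t_k\to+\infty$. If $\zeta'$ has a layer that is not still, apply the lemma to $\zeta'$, and continue in this way. Each step keeps the initial still layers and their rates, and adds at least one still layer. We arrive at a rest point $z^+$. It is a limit point of $\zeta(t)$ as $t\to+\infty$, because the set of these limit points is closed. We obtain $z^-$ in the same way. The two signatures agree in their first $\abs{B_1}+\cdots+\abs{B_{i-1}}$ entries, and the next entries are $\gamma^-<\gamma^+$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\Omega$ contains an orbit, $F$ is non-empty by Corollary~\ref{cor:lex}. Among the finitely many values of $(\sig,p)$ on $F$, choose one with lexicographically largest signature. Let $p^*$ be its potential and $F^*\subseteq F$ its preimage. By Lemma~\ref{lem:finite}, both $F^*$ and $F\setminus F^*$ are compact.

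We claim that $\dist(z(t),F^*)\to0$. Suppose not. Choose $\delta>0$ smaller than $\limsup_t\dist(z(t),F^*)$ and smaller than the distance between $F^*$ and $F\setminus F^*$. Take $s_k\to\infty$ with $z(s_k)\to z^*\in F^*$, and let $t_k$ be the first time after $s_k$ at which the distance to $F^*$ equals $\delta$. Along a subsequence, $z(t_k+\cdot)$ converges to an orbit $\zeta$, and $t_k-s_k$ converges to some $\tau\in[0,\infty]$. If $\tau<\infty$, then $\zeta(-\tau)=z^*$. In this case we redefine $\zeta(t)=z^*$ for $t<-\tau$, which again gives an orbit because $z^*$ is a rest point.

In both cases, $\dist(\zeta(t),F^*)\le\delta$ for all $t\le0$, with equality at $t=0$. By the choice of $\delta$, we have $\zeta(0)\notin F$, and the point $z^-$ of Corollary~\ref{cor:lex} lies in $F^*$. Then $z^+$ has a larger signature than the points of $F^*$, a contradiction. This proves the claim, and by continuity $p(t)\to p^*$.

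Let $v_e^*=a_e^Tp^*$. If $\abs{v_e^*}>1$, then $w_e$ would grow without bound. So $p^*$ is dual feasible, and $b^Tp^*\le\opt$ by weak duality. If $\abs{v_e^*}<1$, then $w_e\to0$. Hence $\abs{q_e}-x_e=x_e(\abs{v_e}-1)\to0$ for all $e$, and $E-S=\sum_ew_e(v_e^2-1)\to0$. Since $E\to b^Tp^*$, also $S$ and $L/2$ tend to $b^Tp^*$. By \eqref{CS}, this limit is at least $\opt$, so it equals $\opt$. This proves (a). Every limit point $(f,x)$ of the bounded curve $(q(t),x(t))$ satisfies $Af=b$, $\abs f=x$, and $c^Tx=\opt$. This proves (b).
\end{proof}

\section{Open Problems}\label{sec:open}

For shortest paths, Theorem~\ref{thm:planar} gives a superpolynomial lower bound whenever $g(y)=o(y/\log y)$. It says nothing about responses with $1<\rho(g)<\infty$. Is $\rho(g)$ the threshold on graphs as well?

The proof of Theorem~\ref{thm:limit} uses compactness and yields no time bound. Does singly exponential time always suffice to attain a fixed ratio $r$ with $1<r\le\rho(g)$? What happens at $r=\rho(g)$?

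Our hard graphs are built for the purpose. How fast are saturating responses on grids with random edge lengths and equal initial capacities?

\end{document}
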